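# Optimal sample sizes for direction estimation and variable selection in partially linear single-index models under coordinatewise moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Wang, Zhu and Liang (2012) recover both coefficient directions of a partially linear single-index model from one inverse regression eigenvector. With $d$ covariates in each part, a fixed number of them active, and a bounded fourth moment for each covariate, they obtain the rate $d/\sqrt n$ and consistent selection when $d^3/n\to0$. We determine how far these results can be improved. We keep their structural assumptions in uniform form: a well-conditioned covariance matrix, the linearity condition, and a separated leading eigenvector that loads on both parts. Each covariate has a bounded moment of order $r>2$, and each part has at most $s$ active covariates, $16\le s\le d$. At a fixed confidence level, estimating the directions to accuracy $\eta$ takes order $s^{r/(r-2)}\log(ed/s)/\eta^2$ observations. Exact selection takes order $s^{2/(r-2)}(s+\log d)/\mu^2$ observations when the nonzero normalized coefficients are at least $\mu\le s^{-1/2}$ in size. Both orders are necessary for every method, and both are attained in nearly linear time by a procedure tuned to the class. Thus, for $r=4$ and $s$ proportional to $d$, the rate $d/\sqrt n$ is minimax, and uniformly consistent selection at $\mu=s^{-1/2}$ is possible if and only if $d^3/n\to0$. For fixed $s$ and $\mu$, the condition $\log d=o(n)$ suffices.

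**AMS 2000 subject classifications:** Primary 62G08, 62C20; secondary 62G35, 62J02.

**Keywords and phrases:** Cumulative slicing, heavy tails, linearity condition, minimax lower bound, sufficient dimension reduction, support recovery.

## 1. Introduction

The partially linear single-index model (PLSIM) adds a linear function of one group of covariates to an unknown function of a linear combination of another group. Carroll et al. (1997) and Liang et al. (2010), among others, developed its theory in fixed dimension. Zhang, Wang, Zhu and Liang (2012), hereafter ZWZL, observed that a single vector in the central subspace can reveal both coefficient directions, because its two blocks are proportional to them. They combined this observation with cumulative slicing (Zhu, Zhu and Feng, 2010) and obtained the rate $d/\sqrt n$ and an oracle property under $d^3/n\to0$. Their discussion attributes this growth condition to estimation of the covariance matrix. It leaves open the case $d\gg n$ and the case of a growing number $s$ of active covariates.

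Later work on inverse regression suggests that both exponents are far from optimal. Under sub-Gaussian assumptions, sliced inverse regression is consistent exactly when $d/n\to0$ (Lin, Zhao and Liu, 2018). For Gaussian covariates and signals of fixed strength, the minimax squared error is $s\log(ed/s)/n$ (Lin et al., 2021). In sparse Gaussian single-index models with coefficients $\pm s^{-1/2}$, the support can be recovered from order $s\log d$ observations (Neykov, Lin and Liu, 2016).

There is also a literature on heavy-tailed covariates. Chen, Zhang and Zhou (2022) treat inverse regression for elliptical laws. Liu, Li and Caramanis (2019) obtain nearly Gaussian rates in sparse linear and logistic regression when *every linear combination* of the covariates has bounded kurtosis. Zhou et al. (2026) develop related gradient methods and lower bounds for regression with heavy-tailed designs. ZWZL bound only the fourth moment of *each covariate*. Under that condition, Fan, Wang and Zhu (2021) give upper bounds for linear regression with coefficients of bounded $\ell_1$ norm, and Diakonikolas et al. (2022) study sparse mean estimation. To our knowledge, the optimal sample sizes for index models under this condition have not been determined.

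In this paper we determine them, up to constants, for every moment order $r>2$. We work under uniform versions of the covariance, linearity and eigenvector assumptions of ZWZL. For $r=4$ and a fixed confidence level, the sample sizes are as follows.

| | Directions to accuracy $\eta$ | Exact selection, coefficients at least $s^{-1/2}$ |
|---|---|---|
| Covariance unknown (necessary and sufficient) | $s^2\log(ed/s)/\eta^2$ | $s^3+s^2\log d$ |
| Covariance known (sufficient) | $s\log(ed/s)/\eta^2$ | $s\log d$ |

For fixed $s$ and coefficients of fixed size, the setting of ZWZL, their growth condition can therefore be relaxed to $\log d=o(n)$. When $s$ is proportional to $d$, **neither of their exponents can be improved by any method**. The second row shows that they were right to blame the covariance matrix.

The lower bounds have a feature particular to the PLSIM. They hold with standard normal errors and a known analytic link whose slope lies between 1 and 3. In that submodel, with $r=4$ and $d^2/n\to0$, either coefficient vector could be estimated at rate $\sqrt{d/n}$ if the other were known. The loss occurs because the linear and index parts nearly cancel on the rare observations that carry all the variance in certain directions.

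Section 2 defines the model class. Section 3 presents the procedure and the main results. Section 4 constructs the least favourable examples, and Section 5 discusses the scope of the results. Assumptions and proofs are in the Appendix.

## 2. Models and minimax framework

Let $X,Z\in\mathbb R^d$ and

$$Y=X^\top\beta_0+g(Z^\top\theta_0)+\varepsilon. \tag{2.1}$$

Here $\beta_0\ne0$, the vector $\theta_0$ has unit Euclidean norm and a positive first entry, and $\varepsilon$ has mean zero and finite variance. Put

$$T=\begin{pmatrix}X\\Z\end{pmatrix},\qquad \mathcal S=\begin{pmatrix}\beta_0&0\\0&\theta_0\end{pmatrix},\qquad W=\mathcal S^\top T,\qquad \Sigma=\operatorname{Cov}(T).$$

For $b\in\mathbb R^{2d}$, write $b_X,b_Z$ for its two blocks and $\langle b\rangle=\min(\|b_X\|,\|b_Z\|)$.

The cumulative slicing matrix is $\mathcal M=E\{m(Y)m(Y)^\top\}$, where $m(y)=\operatorname{Cov}\{T,1(Y\le y)\}$. Let $\lambda_1\ge\lambda_2\ge0$ be the two largest eigenvalues of $\Sigma^{-1}\mathcal M$, and let $v_0$ be a leading eigenvector with $v_0^\top\Sigma v_0=1$.

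Fix $r>2$ and $\Lambda\ge2$, and write throughout

$$a=\frac2{r-2}.$$

Fourth moments correspond to $a=1$. Let $\mathcal P(d,s)$ be the class of laws (2.1) in which $\beta_0$ and $\theta_0$ each have at most $s$ nonzero entries and Conditions (C1)–(C4) of Appendix A.1 hold. These conditions require:

- an $L_r$ norm at most $\Lambda$ for each covariate;
- eigenvalues of $\Sigma$ in $[1/\Lambda,\Lambda]$;
- conditional independence of $Y$ and $T$ given $W$, and the linearity condition;
- $\lambda_1-\lambda_2\ge1/\Lambda$ and $\langle v_0\rangle\ge1/\Lambda$.

Let $\mathcal P(d,s,\mu)$ be the subclass in which every nonzero entry of $\beta_0/\|\beta_0\|$ and of $\theta_0$ has absolute value at least $\mu$. Denote the support of $(\beta_0^\top,\theta_0^\top)^\top$ by $\mathcal A_0$.

Directions are compared by

$$\Delta(u,v)=\min_{\pm}\Big\|\frac u{\|u\|}\pm\frac v{\|v\|}\Big\|.$$

Let $n_{\rm est}(\eta,\alpha)$ be the smallest number of independent observations for which some estimator satisfies

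$$P\big\{\Delta(\hat\beta,\beta_0)\le\eta,\ \Delta(\hat\theta,\theta_0)\le\eta\big\}\ge1-\alpha\quad\text{for all }P\in\mathcal P(d,s).$$

Let $n_{\rm sel}(\mu,\alpha)$ be the smallest number for which some selector satisfies $P(\hat{\mathcal A}=\mathcal A_0)\ge1-\alpha$ for all $P\in\mathcal P(d,s,\mu)$.

The constants $c,C$, and those implicit in $\asymp$, depend only on $(r,\Lambda)$.

## 3. Estimation and main results

### 3.1. Estimation and selection procedure

We retain the one-vector idea of ZWZL, but obtain the vector from a Huber regression of a transformed response. Set

$$\gamma=\frac1{4\Lambda^2},\quad c_0=\frac1{2\Lambda^3},\quad \chi=\frac1{32\Lambda^4},\quad k_0=2s+\Big\lceil\frac{2s}{\chi^2}\Big\rceil,\quad k=k_0+2s,\quad \tau^2=C_\tau s^{1+a},$$

where $C_\tau$ is a large constant. Let $\psi(x)=\max\{-\tau,\min(x,\tau)\}$. For $h:\mathbb R\to[0,1]$ and two independent observations, define

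$$D=\frac{T-T'}{\sqrt2},\qquad H=\frac{h(Y)-h(Y')}{\sqrt2},\qquad G(b)=E\{D\,\psi(D^\top b-H)\}.$$

We estimate $G(b)$ by a coordinatewise median of means over disjoint pairs of observations. The estimate $\hat G_t$ uses a new batch at iteration $t$. Batch sizes are specified in Appendices A.5 and A.6.

Let HT keep the $k_0$ entries of largest absolute value and set the others to zero. The routine $\mathrm{Fit}(h,w)$ starts at $b^0=0$, iterates

$$b^{t+1}=\mathrm{HT}\{b^t-c_0\hat G_t(b^t)\}, \tag{3.1}$$

and stops when $\Lambda(1-\chi)^t\le w$. The procedure has four steps, of which the first three use disjoint data.

**Step 1.** Take $N=\lceil\Lambda^3\log(8/\alpha)\rceil$ responses and form the candidates
$$h_{ij}(y)=\tfrac12\{1(y\le Y_i)+1(y\le Y_j)\},\qquad i,j\le N.$$
Run $\mathrm{Fit}(h_{ij},\gamma/8)$ for all candidates on one further sample. Keep the candidate $h$ whose output $b$ maximizes $\langle b\rangle$.

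**Step 2.** For estimation, run $\mathrm{Fit}(h,\gamma\eta/4)$ and report the two blocks of its output.

**Step 3.** For selection, put $\zeta=\chi\gamma\mu/6$ and $w_t=\Lambda^{-1}\zeta\sqrt{\chi s}\,(1-\chi)^t$. Let $b^0=\mathrm{Fit}(h,w_0)$, with support $A_0$. Set aside one screening sample, whose estimate of $G$ is denoted by $\tilde G$. Until $w_t<\gamma\mu/4$, iterate

$$I_t=\{j:|\tilde G_j(b^t)|>2\zeta\},\qquad A_{t+1}=A_t\cup I_t,\qquad b^{t+1}=\{b^t-c_0\hat G_t(b^t)\}_{A_{t+1}}. \tag{3.2}$$

A set subscript means that all other coordinates are replaced by zero.

**Step 4.** Select the coordinates of the last iterate that exceed $\gamma\mu/4$ in absolute value.

Iteration (3.1) is the robust hard thresholding of Liu, Li and Caramanis (2019), with an enlarged sparsity level as in Jain, Tewari and Kar (2014). Clipping does not bias the directions, by the convexity argument of Li and Duan (1989). Step 3 reuses the screening sample at every iteration, which avoids an extra factor $\log s$. We justify this by counting possible histories, in the spirit of Dwork et al. (2015).

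### 3.2. Optimal sample size for estimation

Let $g_0(v)=2v+\sqrt{1+v^2}$. By the *known-link submodel* we mean the laws with $g=g_0$, $\|\beta_0\|=1$, and $\varepsilon\sim N(0,1)$ independent of $T$.

**Theorem 3.1.** *For every $r>2$ there is $\Lambda_0(r)$ such that, if $\Lambda\ge\Lambda_0(r)$, $16\le s\le d$, $0<\eta\le1/4$ and $0<\alpha\le1/8$, then under (C1)–(C4),*

$$n_{\rm est}(\eta,\alpha)\asymp\frac{s^{1+a}}{\eta^2}\log\frac{ed}{s\alpha}.$$

*Steps 1 and 2 attain the upper bound for all $1\le s\le d$ and $\Lambda\ge2$. The lower bound holds in the known-link submodel, and for either direction alone.*

**Remark 1.** Suppose $r=4$, $d^2/n\to0$, and $\beta_0$ is given in the known-link submodel. Let $\vartheta$ solve $\sum_iZ_i\{g_0(Z_i^\top\vartheta)+X_i^\top\beta_0-Y_i\}=0$. Since $g_0'\ge1$,

$$\lambda_{\min}\Big(n^{-1}\sum_iZ_iZ_i^\top\Big)\|\vartheta-\theta_0\|\le\Big\|n^{-1}\sum_iZ_i\varepsilon_i\Big\|=O_P(\sqrt{d/n}).$$

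The matrix on the left is within $O_P(d/\sqrt n)$ of its mean, so $\vartheta$ has rate $\sqrt{d/n}$. Least squares gives the same rate for $\beta_0$ when $\theta_0$ is given. With both unknown and $s=d$, Theorem 3.1 gives the rate $d/\sqrt n$.

### 3.3. Optimal sample size for variable selection

**Theorem 3.2.** *Let $r>2$, $\Lambda\ge\Lambda_0(r)$, $16\le s\le d$, $0<\mu\le s^{-1/2}$ and $0<\alpha\le1/8$. Under (C1)–(C4),*

$$n_{\rm sel}(\mu,\alpha)\asymp\frac{s^a}{\mu^2}\Big(s\log\frac1\alpha+\log d\Big).$$

*Steps 1, 3 and 4 attain the upper bound for all $1\le s\le d$ and $\Lambda\ge2$. The lower bound holds in the known-link submodel, and for the support of either coefficient vector alone.*

The bound $\mu\le s^{-1/2}$ holds automatically if one part has exactly $s$ active covariates. The procedures in both theorems use $O[nd\{\log^2(1/\alpha)+\log(es)\}]$ arithmetic operations.

**Corollary 3.3.** *Let $r=4$, $\Lambda\ge\Lambda_0(4)$ and $16\le s_n\le d_n$.*

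*(i) Suppose $\log d_n=O(s_n)$. A selector that is consistent uniformly over $\mathcal P(d_n,s_n,s_n^{-1/2})$ exists if and only if $s_n^3/n\to0$. When $s_n/d_n$ is bounded away from zero, this is the condition $d_n^3/n\to0$.*

*(ii) Suppose $s$ and $\mu\le s^{-1/2}$ are fixed. Uniformly consistent selection over $\mathcal P(d_n,s,\mu)$ is possible if $\log d_n=o(n)$, and it requires $\log d_n=O(n)$.*

**Remark 2.** Whenever selection is consistent, an estimator refitted on the selected covariates equals its oracle version with probability tending to one. Part (ii) thus gives the oracle property for $d\gg n$, with four moments and no sparsity assumption on $\Sigma$.

**Remark 3.** For $r=4$ and $s=d$, the unpenalized eigenvector of ZWZL is itself rate optimal when $d^2/n\to0$. Write a subscript $n$ for sample versions. Condition (C1) gives $\|\Sigma_n-\Sigma\|_F=O_P(d/\sqrt n)$. The bounds $\|m(y)\|\le\Lambda$ and $E\|m_n(Y_1)-m(Y_1)\|^2=O(d/n)$ give $\|\mathcal M_n-\mathcal M\|_F=O_P(\sqrt{d/n})$. By the eigengap in (C4), the eigenvector has error $O_P(d/\sqrt n)$. Thresholding its normalized blocks at $d^{-1/2}/2$ then attains the boundary in Corollary 3.3(i).

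### 3.4. The role of the covariance matrix

**Theorem 3.4.** *Assume (C2)–(C4), but not (C1), and suppose that $\Sigma$ is known. Let $1\le s\le d$, $0<\eta\le1/4$, $0<\mu\le s^{-1/2}$ and $0<\alpha\le1/8$. Then the estimation and selection guarantees of Section 2 can be met with*

$$C\,\frac s{\eta^2}\log\frac{ed}{s\alpha}\qquad\text{and}\qquad\frac C{\mu^2}\log\frac d\alpha$$

*observations, respectively.*

For $r=4$, $s=d$ and $\mu=d^{-1/2}$, knowing $\Sigma$ therefore reduces the cost of selection from order $d^3$ to at most order $d\log d$.

## 4. Least favourable examples

Let $16\le s\le d$ and $\ell=4\lfloor s/16\rfloor$, so that $s/8\le\ell\le s/4$. Let $f_0\in\mathbb R^d$ equal $\ell^{-1/2}$ on the first $\ell$ coordinates and zero elsewhere. We use two systems of vectors.

- **Case I.** Put $J=\lfloor d/\ell\rfloor-1$, so that $J\ge2d/s$. For $1\le j\le J$, let $f_j=u_j$ equal $\ell^{-1/2}$ on coordinates $j\ell+1,\dots,(j+1)\ell$ and zero elsewhere.
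- **Case II.** Put $J=2$. Let $f_1,f_2$ be supported on the first $\ell$ coordinates, with entries $\pm\ell^{-1/2}$ and positive first entry, orthogonal to each other and to $f_0$. Put $u_j=f_j+\mathbf e_{\ell+j}$, where $\mathbf e_i$ is the $i$th coordinate vector.

In both cases $f_0,\dots,f_J$ are orthonormal. The $u_j$ are orthogonal, have a common norm of at most $\sqrt2$, and satisfy $u_j^\top f_l=1(j=l)$ for $0\le l\le J$. Let $\mathcal N=\{f_0,u_1,\dots,u_J\}^\perp$.

Set $\rho=\rho_0s^{-(1+a)}$, where $\rho_0\le1/2$ is a small absolute constant. Generate $U,V\in\mathbb R$ and $\xi,\xi'\in\mathbb R^J$ as follows.

- With probability $1-\rho$ the draw is *ordinary*. Then $U,V$ are independent standard normal variables and $\xi=\xi'=0$.
- With probability $\rho$ the draw is *rare*. Take independent uniform signs $\omega_0,\dots,\omega_J$ and an independent $R$ with density $q(x)=2\sin^2(\pi x)1(1\le x\le2)$. Put
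$$V=\frac{\omega_0R}{\sqrt\rho},\qquad \xi_l=\frac{\omega_0\omega_l}{\sqrt\rho},\qquad (U,\xi')=-(2+\omega_0)(V,\xi).$$

Independently, take standard normal vectors $\Gamma,\Gamma'$ in $\mathcal N$ and $\varepsilon\sim N(0,1)$. For $0<\delta\le1$ put $\nu=\|f_0+\delta u_j\|$, which does not depend on $j$. Define $P_j$, $1\le j\le J$, by

$$\begin{aligned}
X&=\nu\Big\{(U-\delta\xi'_j)f_0+\sum_{l=1}^J\xi'_lf_l+\Gamma'\Big\},\\
Z&=\nu\Big\{(V-\delta\xi_j)f_0+\sum_{l=1}^J\xi_lf_l+\Gamma\Big\},\\
Y&=U+g_0(V)+\varepsilon.
\end{aligned} \tag{4.1}$$

**Proposition 4.1.** *There are $\rho_0$ and $\Lambda_0(r)$ such that, for $\Lambda\ge\Lambda_0(r)$, each $P_j$ belongs to the known-link submodel of $\mathcal P(d,s)$, with $\beta_0=\theta_0=(f_0+\delta u_j)/\nu$.*

**Proposition 4.2.** *Let $0<\alpha\le1/8$. If a test based on $n$ observations identifies $j$ with probability at least $1-\alpha$ under every $P_j$, then*

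$$n\ge\frac{\log(J/\alpha)}{328\,\rho\,\delta^2}.$$

All the variance of $u_j^\top Z$ comes from rare draws, which occur about once in $s^2$ observations when $r=4$. Each large value is spread over $\ell$ coordinates, so the coordinatewise moments stay bounded. Such an observation would normally be very informative because of its leverage. Here $2+\omega_0$ is the asymptotic slope of $g_0$ on the side where $V$ falls, and the linear part cancels that slope. A rare draw is then worth only a bounded amount of information.

## 5. Discussion

The results settle, up to constants, the two sample size questions left open by ZWZL, for the class defined by (C1)–(C4). The necessity of $d^3/n\to0$ concerns a growing active set. For a fixed active set with coefficients of fixed size, the condition is unnecessary.

The upper bounds concern directions and supports. We do not estimate $\|\beta_0\|$ or $g$. For the length of $\beta_0$, ZWZL add smoothness and compact support assumptions, which we do not impose and our examples do not satisfy. The examples are mixtures of laws supported on subspaces, and their indices have heavy tails. Coordinatewise moment bounds permit this, whereas a uniform moment bound over all directions would exclude it.

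Finally, the procedure is tuned using $r,\Lambda,s,\alpha$ and either $\eta$ or $\mu$, and its constants have not been optimized. Adaptation to unknown $r$, $s$ and $\mu$ remains open.

## Appendix

### A.1. Assumptions

**(C1)** $E|T_j|^r\le\Lambda^r$ for $1\le j\le2d$.

**(C2)** $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$.

**(C3)** $Y$ and $T$ are conditionally independent given $W$, and $E(T\mid W)$ is affine in $W$.

**(C4)** $\lambda_1-\lambda_2\ge\Lambda^{-1}$ and $\langle v_0\rangle\ge\Lambda^{-1}$.

For $r=4$, (C1) and (C2) are Conditions (A1) and (A2) of ZWZL. Condition (C3) is their dimension reduction model together with the linearity condition. Condition (C4) is a uniform version of their requirements that the leading eigenvalue be simple and that both blocks of $v_0$ be nonzero.

### A.2. Notation and preliminary lemmas

Let $\mathcal L$ be the column space of $\mathcal S$, and put $\Sigma_W=\mathcal S^\top\Sigma\mathcal S$. Condition (C3) gives

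$$E(T-ET\mid W,Y)=\Sigma\mathcal S\Sigma_W^{-1}(W-EW). \tag{A.1}$$

Hence, for $h:\mathbb R\to[0,1]$, the least squares vector $b_h=\Sigma^{-1}\operatorname{Cov}\{T,h(Y)\}$ lies in $\mathcal L$. Since $b_h^\top\Sigma b_h\le\operatorname{Var}h(Y)\le1/4$, we have $\|b_h\|\le\sqrt\Lambda/2$.

**Lemma A.1.** *With probability at least $1-\alpha/4$, some candidate $h$ in Step 1 has $\langle b_h\rangle\ge\gamma$.*

*Proof.* Write $b(y)=\Sigma^{-1}m(y)$. Then $\lambda_1v_0=E\{b(Y)\,m(Y)^\top v_0\}$ and $|m(y)^\top v_0|\le1/2$. Condition (C4) therefore gives $E\|b(Y)_X\|\ge2\Lambda^{-2}$. As $\|b(y)\|\le\Lambda$,

$$P\{\|b(Y)_X\|\ge4\gamma\}\ge\Lambda^{-3}.$$

The same holds for the other block. With probability at least $1-\alpha/4$, there are thus $i,j\le N$ with $\|b(Y_i)_X\|\ge4\gamma$ and $\|b(Y_j)_Z\|\ge4\gamma$.

If $\|b(Y_i)_Z\|\ge2\gamma$, take $h_{ii}$. If $\|b(Y_j)_X\|\ge2\gamma$, take $h_{jj}$. Otherwise both blocks of $\{b(Y_i)+b(Y_j)\}/2$ have norm at least $\gamma$, and we take $h_{ij}$. □

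**Lemma A.2.** *If $C_\tau$ is large enough, then for every $h:\mathbb R\to[0,1]$ there is $b^*\in\mathcal L$ with the following properties.*

*(i) $G(b^*)=0$, $\|b^*-b_h\|\le\gamma/4$ and $\|b^*\|\le\Lambda$.*

*(ii) $\|G(b)\|\le\Lambda\|b-b^*\|$ for all $b$.*

*(iii) If $b$ has at most $k$ nonzero entries and $\|b-b^*\|\le\Lambda$, then $\|b-c_0G(b)-b^*\|\le(1-4\chi)\|b-b^*\|$.*

*(iv) If $\|b-b^*\|\le\Lambda$, each coordinate of $D\psi(D^\top b-H)$ has variance at most $Cs^a$.*

*Proof.* Put $e_b=D^\top b-H$. For $\|b\|\le2\Lambda$ we have $Ee_b^2\le C$, so $P(|e_b|>\tau)\le C/\tau^2$. Since $(1+a)(1-2/r)=1$,

$$P(|e_b|>\tau)^{1-2/r}\le C\,C_\tau^{-(1-2/r)}s^{-1}. \tag{A.2}$$

If $u$ has at most $2k$ nonzero entries, Minkowski's inequality and (C1) give

$$\|D^\top u\|_{L_r}\le2\Lambda\|u\|_1\le C\sqrt s\,\|u\|. \tag{A.3}$$

The constants $C$ in these two displays do not depend on $C_\tau$.

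Let $b,b'$ have norm at most $2\Lambda$ and at most $k$ nonzero entries. Put $u=b-b'$ and $F=\{\max(|e_b|,|e_{b'}|)>\tau\}$. Monotonicity of $\psi$ and Hölder's inequality give, for large $C_\tau$,

$$\begin{aligned}u^\top\{G(b)-G(b')\}&\ge E\{(D^\top u)^21_{F^c}\}\\&\ge\frac{\|u\|^2}\Lambda-\|D^\top u\|_{L_r}^2P(F)^{1-2/r}\ge\frac{\|u\|^2}{2\Lambda}.\end{aligned} \tag{A.4}$$

Next, $E(De_{b_h})=0$ and $\|e_{b_h}\|_{L_r}\le C\sqrt s$. For a unit vector $u\in\mathcal L$, Hölder's inequality, (A.2) and (A.3) give

$$|u^\top G(b_h)|\le E\{|D^\top u|\,|e_{b_h}|\,1(|e_{b_h}|>\tau)\}\le\frac\gamma{10\Lambda},$$

again for large $C_\tau$. Together with (A.4), this shows that $(b-b_h)^\top G(b)>0$ whenever $b\in\mathcal L$ and $\|b-b_h\|=\gamma/4$.

Now $G$ is the gradient of the convex function $\mathcal R(b)=E\int_0^{e_b}\psi(x)\,dx$. So $\mathcal R$ has a minimizer $b^*$ over $\mathcal L$ within distance $\gamma/4$ of $b_h$. Put $\Pi=\mathcal S\Sigma_W^{-1}\mathcal S^\top\Sigma$. By (A.1), $E(e_b\mid W,Y,W',Y')=e_{\Pi b}$, and Jensen's inequality gives $\mathcal R(b)\ge\mathcal R(\Pi b)$. Hence $b^*$ is a global minimizer. This proves (i).

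For a unit vector $u$, we have $|u^\top G(b)|\le E\{|D^\top u|\,|D^\top(b-b^*)|\}\le\Lambda\|b-b^*\|$, which is (ii).

By (A.4) and (ii), the squared contraction factor in (iii) is at most

$$1-c_0/\Lambda+c_0^2\Lambda^2=1-8\chi\le(1-4\chi)^2.$$

For (iv), Hölder's inequality gives

$$E\{D_j^2\psi(e_b)^2\}\le\|D_j\|_{L_r}^2\{E|\psi(e_b)|^{2+2a}\}^{1/(1+a)}\le C(\tau^{2a}Ee_b^2)^{1/(1+a)}\le Cs^a.\qquad□$$

The next lemma is a form of the median-of-means bound of Nemirovsky and Yudin (1983).

**Lemma A.3.** *Consider a random vector of dimension at most $p$ whose coordinates have variances at most $\sigma^2$. Let $l\ge1$, $w>0$ and $0<\alpha'<1$. There is a coordinatewise median of means, using at most*

$$C\Big(1+\frac{l\sigma^2}{w^2}\Big)\log\frac{2(1+p/l)}{\alpha'}$$

*independent copies, such that with probability at least $1-\alpha'$ its error has Euclidean norm at most $w$ on every set of at most $l$ coordinates.*

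*Proof.* Use $B$ blocks of size $n_0=\lceil30l\sigma^2/w^2\rceil$, where $B$ is the least odd integer exceeding $4+2\log\{2(1+p/l)/\alpha'\}$. Let $x_j$ be the absolute error in coordinate $j$, multiplied by $\sqrt{n_0}/(2\sigma)$.

If $x_j>t\ge1$, at least half of the block means deviate by more than $2t\sigma/\sqrt{n_0}$. Chebyshev's inequality gives

$$P(x_j>t)\le2^B(4t^2)^{-B/2}=t^{-B}.$$

Hence $Ex_j^{B/2}\le2$, and $\sum_jx_j^{B/2}\le2p/\alpha'$ with probability at least $1-\alpha'$. On that event, for $|A|\le l$, Hölder's inequality gives

$$\sum_{j\in A}x_j^2\le l\{2p/(l\alpha')\}^{4/B}\le e^2l.$$

The claim follows because $4e^2<30$. □

We also need an elementary thresholding bound. For $b\in\mathcal L$, any $z$ and any set $A$,

$$z_A-b=(z-b)_{A\cup\mathcal A_0}-z_{\mathcal A_0\setminus A}. \tag{A.5}$$

Let $A$ be the set retained by HT. If $k_0\ge2d$, the last term vanishes. Otherwise $|A\setminus\mathcal A_0|\ge2s/\chi^2$, and every retained entry is at least as large in absolute value as every discarded one. Thus $\|z_{\mathcal A_0\setminus A}\|\le\chi\|z_{A\setminus\mathcal A_0}\|$. Since $b$ vanishes off $\mathcal A_0$, in both cases

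$$\|\mathrm{HT}(z)-b\|\le(1+\chi)\|(z-b)_{A\cup\mathcal A_0}\|,\qquad|A\cup\mathcal A_0|\le k. \tag{A.6}$$

### A.3. Proof of Proposition 4.1

The orthogonality relations give $X^\top\beta_0=U$ and $Z^\top\theta_0=V$, so (2.1) holds with $W=(U,V)^\top$. The coefficient vectors have unit norm, a positive first entry, and at most $2\ell\le s$ nonzero entries.

*Condition (C1).* Each coordinate belongs to the supports of at most three of the $f_l$. On an ordinary draw it is normal with bounded variance. On a rare draw it is such a normal variable plus a term bounded by an absolute constant times $(\rho\ell)^{-1/2}$. Since $(1+a)(r/2-1)=r/2$,

$$\rho(\rho\ell)^{-r/2}=\rho_0^{1-r/2}(s/\ell)^{r/2}\le\rho_0^{1-r/2}8^{r/2}.$$

The $r$th moments are therefore bounded in terms of $r$ and $\rho_0$.

*Condition (C2).* The vectors $W$, $(\xi_l',\xi_l)$ for $l\le J$, $\Gamma$ and $\Gamma'$ are mutually uncorrelated. Moreover,

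$$\Sigma_W\succeq(1-\rho)I,\qquad EU^2\le21,\qquad EV^2\le5,\qquad\operatorname{Cov}\{(\xi'_l,\xi_l)^\top\}=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$

The last matrix has eigenvalues $3\pm2\sqrt2$. Consider the map

$$(v,x,z_0)\mapsto z=(v-\delta x_j)f_0+\sum_lx_lf_l+z_0$$

from $\mathbb R\times\mathbb R^J\times\mathcal N$ to $\mathbb R^d$. It is inverted by $x_l=u_l^\top z$ and $v=(f_0+\delta u_j)^\top z$, with $z_0$ the remainder. Both the map and its inverse have norms bounded by absolute constants. Since $1\le\nu\le\sqrt3$, (C2) follows.

*Condition (C3).* The error is independent of $T$. The variables $\xi,\xi',\Gamma,\Gamma'$ have conditional mean zero given $W$. Hence $E(X\mid W)=\nu Uf_0$ and $E(Z\mid W)=\nu Vf_0$.

*Condition (C4).* Define $m_W$ and $\mathcal M_W$ with $W$ in place of $T$. By (A.1), the range of $\Sigma^{-1}\mathcal M$ lies in $\mathcal L$, and

$$\Sigma^{-1}\mathcal M\mathcal S=\mathcal SK,\qquad K=\Sigma_W^{-1}\mathcal M_W.$$

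So $\lambda_1,\lambda_2$ are the eigenvalues of $K$. Also $v_0=\mathcal S\varphi$, where $\varphi$ is a leading eigenvector of $K$ with $\varphi^\top\Sigma_W\varphi=1$.

Let $m^0$ and $\mathcal M^0$ be the versions of $m_W$ and $\mathcal M_W$ for an ordinary draw. For such a draw, $P(Y\le y\mid U)$ and $P(Y\le y\mid V)$ are strictly decreasing. Both entries of $m^0(y)$ are therefore negative, and all entries of $\mathcal M^0$ are positive.

Rare draws have probability $\rho$ and contribute $O(\sqrt\rho)$ to $E\|W\|$. Thus $\sup_y\|m_W(y)-m^0(y)\|=O(\sqrt\rho)$ and $\mathcal M_W=\mathcal M^0+O(\sqrt\rho)$, with absolute constants. Moreover, $\operatorname{Cov}(U,V)=-2ER^2<0$. Hence the entries of $\Sigma_W^{-1}$ lie in $(0,2]$, and its diagonal entries are at least $1/21$.

For small $\rho_0$, all entries of $K$ consequently lie in an absolute interval $[c_1,C_1]\subset(0,\infty)$. It follows that

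$$\lambda_1-\lambda_2\ge2\sqrt{K_{12}K_{21}}\ge2c_1.$$

By the Perron–Frobenius theorem, $\varphi_1$ and $\varphi_2$ have the same sign. The eigenvector equation then gives $c_1/C_1\le\varphi_1/\varphi_2\le C_1/c_1$. The normalization of $\varphi$ now bounds $\langle v_0\rangle=\min(|\varphi_1|,|\varphi_2|)$ below by an absolute constant. □

### A.4. Proof of Proposition 4.2

Put $R'=R-\delta\omega_j$. On a rare draw,

$$V-\delta\xi_j=\frac{\omega_0R'}{\sqrt\rho},\qquad U-\delta\xi'_j=-(2+\omega_0)\frac{\omega_0R'}{\sqrt\rho},\qquad Y=\kappa(R)+\varepsilon,$$

where $\kappa(x)=\sqrt{1+x^2/\rho}-x/\sqrt\rho$. For $x\ge1$ we have $|\kappa'(x)|\le\sqrt\rho/2\le1$.

Reveal to the statistician the type of the draw and $(\Gamma,\Gamma')$. On an ordinary draw also reveal $(U,V,Y)$, and on a rare draw reveal $(\omega_0,\dots,\omega_J,R',Y)$. The observation (4.1) is a function of these data, and this function does not depend on $j$. It suffices to prove the bound for the revealed data.

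Their law depends on $j$ only on rare draws. Given the signs, $(R',Y)$ then has density $p(x+\delta\omega_j,y)$, where $p(x,y)=q(x)\phi\{y-\kappa(x)\}$ and $\phi$ is the standard normal density. Put $p_\pm(x,y)=p(x\pm\delta,y)$.

Let $Q$ be the law obtained by replacing this conditional density with $(p_++p_-)/2$. Then

$$L_j=\frac{dP_j}{dQ}=1+\omega_j\Upsilon,$$

where $\Upsilon=(p_+-p_-)/(p_++p_-)$ on rare draws and $\omega_j\Upsilon=\Upsilon=0$ otherwise. Under $Q$, given a rare draw, $\Upsilon$ is independent of the signs.

The function $\sqrt p$ is absolutely continuous in $x$, and

$$\iint(\partial_x\sqrt p)^2=\pi^2+\tfrac14E\kappa'(R)^2\le\pi^2+\tfrac14.$$

Consequently,

$$\iota:=E_Q\Upsilon^2=\rho\iint\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\rho\iint(\sqrt{p_+}-\sqrt{p_-})^2\le41\rho\delta^2. \tag{A.7}$$

Also $\iota\le\rho\le1/2$. Averaging over $\omega_1,\omega_2$ gives

$$E_Q\sqrt{L_1L_2}=\tfrac12E_Q\big(1+\sqrt{1-\Upsilon^2}\big)\ge1-\iota/2\ge e^{-\iota}.$$

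Le Cam's inequality states that $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$ (Tsybakov, 2009, Lemma 2.3). Applied to $P_1^n$ and $P_2^n$, it gives $2\alpha\ge\frac12e^{-2n\iota}$. Since $\alpha\le1/8$, this implies $6n\iota\ge\log(1/\alpha)$.

Next let $F_j$ be the event that the test returns $j$. As $E_QL_j^2=1+\iota$, two applications of the Cauchy–Schwarz inequality give

$$\frac78\le\frac1J\sum_jP_j^n(F_j)\le\frac{e^{n\iota/2}}J\sum_j\sqrt{Q^n(F_j)}\le\Big(\frac{e^{n\iota}}J\Big)^{1/2}.$$

For $J\ge2$ we have $(7/8)^2J\ge\sqrt J$, so $2n\iota\ge\log J$. Adding the two bounds gives $8n\iota\ge\log(J/\alpha)$, and (A.7) completes the proof. □

### A.5. Proof of Theorem 3.1

*Lower bound.* Use Case I with $\delta=4\eta$. The $\Delta$-distance between two different coefficient vectors is $\sqrt2\,\delta/\nu\ge4\eta$. An estimate within $\eta$ of either true direction therefore identifies $j$. Propositions 4.1 and 4.2, with $J\ge2d/s$, give the bound.

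*Upper bound.* We first show that, for fixed $h$ and $0<w<\Lambda$, the routine $\mathrm{Fit}(h,w)$ is within $w$ of $b^*$ with probability at least $1-\alpha'$, using at most

$$Cs^{1+a}w^{-2}\log\{ed/(s\alpha')\} \tag{A.8}$$

observations.

Put $\bar w_t=\Lambda(1-\chi)^t$, and let $t_1$ be the stopping index. For $t<t_1$, size the batch by Lemma A.3 with $p=2d$, $l=k$, $\sigma^2=Cs^a$, accuracy $\chi\bar w_t$ and failure probability $\alpha'2^{t-t_1}$. The batch is independent of $b^t$.

Initially $\|b^0-b^*\|\le\bar w_0$. If $\|b^t-b^*\|\le\bar w_t$ and the batch is accurate, Lemma A.2 and (A.6) give

$$\|b^{t+1}-b^*\|\le(1+\chi)(1-3\chi)\bar w_t\le\bar w_{t+1}.$$

The failure probabilities sum to less than $\alpha'$. The number of observations is at most

$$C\sum_{t<t_1}s^{1+a}\bar w_t^{-2}\big[\log\{ed/(s\alpha')\}+t_1-t\big].$$

Since $\bar w_t>w(1-\chi)^{t+1-t_1}$, this sum is bounded by (A.8).

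In Step 1, use $\alpha'=\alpha/(4N^2)$ for each candidate. By Lemmas A.1 and A.2(i), with probability at least $1-\alpha/2$ all fits are accurate and some candidate has $\langle b^*\rangle\ge3\gamma/4$. The function $\langle\cdot\rangle$ is 1-Lipschitz, so the chosen candidate satisfies

$$\langle b^*\rangle\ge\gamma/2. \tag{A.9}$$

Step 1 uses at most $Cs^{1+a}\log\{ed/(s\alpha)\}$ observations.

In Step 2, use $\alpha'=\alpha/2$. The blocks of $b^*$ are proportional to $\beta_0$ and $\theta_0$, and $\Delta(u,v)\le2\|u-v\|/\|v\|$. By (A.9), both directions have error at most $\eta$. The sample size follows from (A.8). □

### A.6. Proof of Theorem 3.2

*Lower bound.* In both cases of Section 4, the support of either coefficient vector determines $j$.

In Case I take $\delta=\mu\sqrt s\le1$. The smallest nonzero coefficient is $\delta/(\nu\sqrt\ell)\ge\mu$. Proposition 4.2 gives

$$n_{\rm sel}\ge cs^a\mu^{-2}\log(d/s).$$

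In Case II take $\delta=4\mu/3\le1/3$. Then $\nu\le4/3$, and the smallest nonzero coefficient is $\min\{\delta,(1-\delta)/\sqrt\ell\}/\nu\ge\mu$. Proposition 4.2 gives

$$n_{\rm sel}\ge cs^{1+a}\mu^{-2}\log(1/\alpha).$$

Since $\log d\le\log(d/s)+s\log(1/\alpha)$, these two bounds prove the claim.

*Upper bound.* Condition on Step 1 and assume (A.9). Then $b^*$ has support $\mathcal A_0$, and its nonzero entries have absolute value at least $\gamma\mu/2$.

By (A.8), the initial value in Step 3 satisfies $\|b^0-b^*\|\le w_0$ with probability at least $1-\alpha/6$. Because $s\le\mu^{-2}$, this fit and Step 1 together use at most $Cs^a\mu^{-2}\log(d/\alpha)$ observations.

Let $t_2\le C\log(es)$ be the stopping index in Step 3. If $t_2=0$, Step 4 already returns $\mathcal A_0$. Assume that $t_2\ge1$.

**Step B.1. One iteration.** Define $I^+(b)=\{j:|G_j(b)|>\zeta\}$. By Lemma A.2(ii) and the definition of $w_t$,

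$$|I^+(b)|\le\frac{\Lambda^2w_t^2}{\zeta^2}\ \text{ if }\|b-b^*\|\le w_t,\qquad\text{and}\qquad\sum_{t\ge0}\frac{\Lambda^2w_t^2}{\zeta^2}\le s. \tag{A.10}$$

Suppose that $|A_t|\le k$, that $\|b^t-b^*\|\le w_t$, and that

$$\|\tilde G(b^t)-G(b^t)\|_\infty\le\zeta,\qquad\big\|\{\hat G_t(b^t)-G(b^t)\}_{A_{t+1}}\big\|\le\chi w_t. \tag{A.11}$$

The first inequality gives $I_t\subset I^+(b^t)$. Put $z=b^t-c_0G(b^t)$. For $j\in\mathcal A_0\setminus A_{t+1}$ we have $b_j^t=0$ and $|G_j(b^t)|\le3\zeta$. Therefore

$$|z_j|\le3\zeta=\chi\gamma\mu/2\le\chi|b_j^t-b_j^*|.$$

Identity (A.5), Lemma A.2(iii) and the second inequality in (A.11) now yield

$$\|b^{t+1}-b^*\|\le(1-4\chi)w_t+\chi w_t+\chi w_t\le w_{t+1}. \tag{A.12}$$

**Step B.2. The screening sample.** Condition on all data except the screening sample. Given sets $I'_0,\dots,I'_{t-1}$, run the updates (3.2) with $I'_u$ in place of $I_u$. The resulting iterates $b'^0,\dots,b'^t$ do not depend on the screening sample.

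Call this history *admissible* if $\|b'^u-b^*\|\le w_u$ for all $u\le t$ and $I'_u\subset I^+(b'^u)$ for all $u<t$. By (A.10), an admissible history of length $u$ has at most $2^{\Lambda^2w_u^2/\zeta^2}$ admissible one-step extensions. There are thus at most $2^s$ admissible histories of each length.

Apply Lemma A.3 at the last iterate of every admissible history of length less than $t_2$. Use $p=2d$, $l=1$, accuracy $\zeta$ and failure probability $\alpha/(6t_22^s)$. With probability at least $1-\alpha/6$, the first inequality in (A.11) holds at all these points simultaneously. The screening sample has size at most

$$Cs^a\mu^{-2}\{s+\log(d/\alpha)\}.$$

**Step B.3. The new batches.** The batch for $\hat G_t$ is independent of $(b^t,A_{t+1})$. Size it by Lemma A.3 with $p=l=k$, accuracy $\chi w_t$ and failure probability $\alpha2^{t-t_2}/6$. Outside an event of probability at most $\alpha/6$, the second inequality in (A.11) then holds at every step at which $\|b^t-b^*\|\le w_t$ and $|A_{t+1}|\le k$.

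Since $w_{t_2-1}\ge\gamma\mu/4$, these batches have total size at most

$$C\sum_{t<t_2}s^{1+a}w_t^{-2}\{\log(1/\alpha)+t_2-t\}\le Cs^{1+a}\mu^{-2}\log(1/\alpha).$$

**Step B.4. Conclusion.** All the good events hold together with probability at least $1-\alpha$. On their intersection, the empty history is admissible. Suppose the actual history is admissible up to time $t<t_2$. Step B.2 gives the first inequality in (A.11), so $I_t\subset I^+(b^t)$. By (A.10), $|A_{t+1}|\le k_0+s\le k$. Step B.3 gives the second inequality, and (A.12) extends admissibility to time $t+1$.

By induction, $\|b^{t_2}-b^*\|\le w_{t_2}<\gamma\mu/4$, and Step 4 returns $\mathcal A_0$. Adding the sample sizes proves the theorem. □

### A.7. Proofs of Corollary 3.3 and Theorem 3.4

*Proof of Corollary 3.3.* Uniformly consistent selection is possible exactly when $n\ge n_{\rm sel}(\mu_n,\alpha_n)$ for all large $n$, for some sequence $\alpha_n\to0$. By Theorem 3.2, $n_{\rm sel}$ has order $s_n^3\log(1/\alpha_n)$ in (i) and order $\log d_n+\log(1/\alpha_n)$ in (ii). Both statements follow. □

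*Proof of Theorem 3.4.* The observable vector $\Sigma^{-1}DH$ has mean $b_h$. Its $j$th coordinate has variance at most $(\Sigma^{-1})_{jj}\le\Lambda$. Apply Lemma A.3 with $l=k$ and accuracy $w/2$, and then apply HT. By (A.6), for $w\le1$ this estimates $b_h$ within $w$ from $Csw^{-2}\log\{ed/(s\alpha')\}$ observations.

Use this estimator in place of Fit in Steps 1 and 2. Lemma A.1 does not use (C1), so the argument of Appendix A.5 applies with $b_h$ in place of $b^*$. It proves the estimation bound. It also provides an $h$ with $\langle b_h\rangle\ge\gamma/2$, with probability at least $1-\alpha/2$, from at most $C\mu^{-2}\log(d/\alpha)$ observations.

For selection, apply Lemma A.3 to new data with $l=1$, accuracy $\gamma\mu/5$ and failure probability $\alpha/2$. Thresholding at $\gamma\mu/4$ returns $\mathcal A_0$. This step also uses at most $C\mu^{-2}\log(d/\alpha)$ observations. □
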